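\documentclass{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\newcommand{\step}[1]{\stackrel{#1}{\longrightarrow}}
\newcommand{\ex}[1]{\langle #1\rangle}
\newcommand{\dlf}{\mathit{dlf}}
\newcommand{\true}{\mathit{true}}
\newcommand{\pbis}{\precapprox}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\prt}{\mathit{part}}
\newcommand{\U}{\mathcal{U}}
\title{A Short Proof of Maximally Permissive\\ Synthesis for a Modal Logic}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\begin{document}
\maketitle

\begin{abstract}
Van Hulst, Reniers and Fokkink showed how to restrict a finite
non-deterministic system to meet a requirement in a modal logic with
invariants and with limited forms of disjunction and reachability. Their
method terminates and is maximally permissive, and its output is valid and
controllable whenever a final test is passed. We prove this synthesis theorem
by pairing states with sets of subformulas and deleting pairs, in the manner of
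Pratt's decision procedure for dynamic logic. The proof rests on two short
lemmas and needs no rewriting of formulas. It also decides whether the
synthesis problem has a solution, which the original test does not. The same
lemmas yield all four correctness theorems for the original construction,
taken on its reachable states and with a misprint corrected.
\end{abstract}

\section{Introduction}
This paper gives a short proof of the controlled system synthesis theorem of
van Hulst, Reniers and Fokkink \cite{hrf}. The input is a finite, possibly
non-deterministic model $k$, the \emph{plant}, together with a
\emph{requirement} $f$ in the modal logic of Definition~\ref{def:logic}. One
seeks a system that satisfies $f$ (\emph{validity}), does only what $k$ can do
without blocking uncontrollable events (\emph{controllability}), and simulates
every restriction of $k$ that satisfies $f$ (\emph{maximality}).
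Theorems~1--4 of \cite{hrf} say that a certain procedure terminates, and that
it returns such a system if its final test, called completeness, is passed.

Our first contribution is the simplification. In \cite{hrf} each plant state
is paired with a formula, which is rewritten along transitions by fourteen
rules. It must then be shown that rewriting produces finitely many formulas,
and maximality is proved by nested inductions on rounds, formulas and paths.
We pair each plant state with a \emph{set} of subformulas of $f$, its
obligations, and allow a successor to take on more obligations than it
inherits. Finiteness is now immediate. To match a step of a competing system,
we move to the set of all subformulas that are true after that step. This one
choice serves all operators at once, so maximality needs no induction on
formulas.

Our second contribution is a procedure that finds a solution whenever there is
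one. In Fig.~\ref{fig:ex}a the plant satisfies $\Diamond p$ (``$p$ is
reachable''), and so is itself a solution. The construction of \cite{hrf}
nevertheless creates an uncontrollable step to a pair whose formula cannot be
satisfied (Fig.~\ref{fig:ex}b), and its test fails. This is consistent with the
theorems of \cite{hrf}, which draw no conclusion from failure. Our construction
deletes that pair and returns a copy of the plant (Fig.~\ref{fig:ex}c).

\begin{figure}
\centering
\begin{tabular}{c@{\qquad}c@{\qquad}c}
$x_0\step{u}x_1$ &
$\begin{array}{l}
(x_0,\Diamond p)\step{u}(x_1,\true)\\
(x_0,\Diamond p)\step{u}(x_1,\Diamond p)
\end{array}$ &
$(x_0,\{\Diamond p\})\step{u}(x_1,\emptyset)$\\[3ex]
(a) & (b) & (c)
\end{tabular}
\caption{Synthesis for $\Diamond p$, where $u$ is uncontrollable and $p$ holds
only in the initial state $x_0$: (a) the plant, (b) the outcome of \cite{hrf},
(c) the reachable part of our outcome.}
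\label{fig:ex}
\end{figure}

Section~\ref{sec:related} credits the ideas we use, and
Section~\ref{sec:definitions} states the problem. The construction is in
Section~\ref{sec:synthesis} and its entire proof is in
Section~\ref{sec:correctness}. Section~\ref{sec:original} is a supplement, which
derives the four theorems of \cite{hrf} for the construction given there.

\section{Related Work}
\label{sec:related}
The problem and the logic come from \cite{hrf}. So do the idea of annotating
plant states with formulas, the sets $\prt(x,g)$, and, up to the change of
state space, the two simulation relations in our proofs. The method was
developed further in a journal article \cite{journal} and a thesis
\cite{thesis}. Our statements and comparisons refer to the arXiv text
\cite{hrf}; we have not checked them against these later treatments. Three
other lines of work are relevant.

The first is satisfiability. Describing a state by the subformulas true in it
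is the filtration method, used for dynamic logic by Fischer and Ladner
\cite{fl}. Starting from all locally coherent sets and deleting those with an
unmet demand is due to Pratt \cite{pratt}. Kaminski, Schneider and Smolka
\cite{kss} organize its correctness proof around syntactic models called demos,
and our two lemmas follow that pattern. The elimination technique is therefore
not new. What we add is the observation that, carried out over a plant, it
gives controllability and maximality in the sense of \cite{hrf} with almost no
further work.

The second is maximal models. Grumberg and Long \cite{gl} showed that the
tableau of a formula of universal CTL simulates all its models. Our maximality
argument uses the same idea, in the presence of existential operators.

The third is supervisory control. Computing a greatest controllable behavior
by iterated removal goes back to Wonham and Ramadge \cite{wr}. Jiang and Kumar
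\cite{jk} reduce control for CTL$^*$ to satisfiability, and Pinchinat and
Riedweg \cite{pr} compute maximally permissive controllers under partial
observation when these exist. Wang et al.\ \cite{wang} build maximally
permissive supervisors for non-deterministic plants from families of sets, with
an automaton as the specification. We follow \cite{hrf} in expressing
controllability by partial bisimulation; Keiren and Reniers \cite{kr} compare
this notion with the alternatives. No result from the literature is needed in
our proofs.

\section{Definitions}
\label{sec:definitions}
Fix a set $\mathcal{P}$ of properties, a set $\mathcal{E}$ of events, and a
subset $\U\subseteq\mathcal{E}$ of uncontrollable events. The notions in this
section are those of \cite{hrf}.

\begin{definition}
A \emph{Kripke-LTS} $(X,L,\longrightarrow,x_0)$ has a set $X$ of states, a
labeling $L:X\to2^{\mathcal{P}}$, a finite set
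${\longrightarrow}\subseteq X\times\mathcal{E}\times X$ of steps, and an
initial state $x_0\in X$.
\end{definition}

Only finitely many states are reachable, so we take $X$ to be finite. In
algorithmic statements the plant, including its labels, is given explicitly.
We write $L$ and $\longrightarrow$ for the labeling and the steps of any system.
A notion defined for states applies to a Kripke-LTS through its initial state.

\begin{definition}
Let $V\subseteq\mathcal{E}$. A relation between the states of two systems is a
\emph{$V$-simulation} if, whenever it relates $z$ to $x$:
\begin{enumerate}
\item $L(z)=L(x)$;
\item for each $z\step{e}z'$ there is $x\step{e}y$ with $z'$ related to $y$;
\item for each $x\step{e}y$ with $e\in V$ there is $z\step{e}z'$ with $z'$
related to $y$.
\end{enumerate}
We write $z\preceq_V x$ if some $V$-simulation relates $z$ to $x$.
\emph{Simulation} $\preceq$ is $\preceq_\emptyset$, and \emph{partial
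bisimulation} $\pbis$ is $\preceq_\U$.
\end{definition}

The relation $\preceq_V$ is transitive, is contained in $\preceq$, and itself
satisfies 1--3.

\begin{definition}
\label{def:logic}
Let $b$ range over Boolean combinations of properties, including $\true$ and
$\mathit{false}$. \emph{Formulas} are the parse trees generated by
\[
g::=b\mid\Diamond b\mid\dlf\mid g\wedge g\mid b\vee g\mid
[e]g\mid\ex{e}g\mid\square g .
\]
Those of the first three kinds are \emph{leaves}. At a state $z$, the formula
$b$ is evaluated in $L(z)$; $\Diamond b$ holds if some state reachable from $z$
satisfies $b$; and $\dlf$ holds if $z$ has an outgoing step. The formulas
$[e]g$, $\ex{e}g$ and $\square g$ hold if $g$ holds at every $e$-successor, at
some $e$-successor, and at every reachable state, respectively. Reachability
allows zero steps, and $\wedge$, $\vee$ have their usual meaning.
\end{definition}

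We write $z\vDash g$ for satisfaction, and $z\vDash\Gamma$ if $z$ satisfies
every member of the set $\Gamma$. A simulation maps paths to paths with the
same labels. Hence:
\begin{equation}
\label{eq:leaf}
\text{if $z\preceq x$, then every leaf true at $z$ is true at $x$.}
\end{equation}

\begin{definition}
\label{def:problem}
A \emph{solution} for a plant $k$ and a formula $f$ is a Kripke-LTS $s$ such
that $s\vDash f$, $s\pbis k$ (hence $s\preceq k$), and $k'\preceq s$ for every
$k'\preceq k$ with $k'\vDash f$. The \emph{synthesis problem} is to compute a
solution or establish that there is none.
\end{definition}

\section{Synthesis}
\label{sec:synthesis}
Fix a plant $k=(X,L,\longrightarrow,x_0)$, a formula $f$, and a set $V$ of
events that may not be blocked. We shall use $V=\U$ and $V=\emptyset$. Let
$\Phi$ be the set of subformulas of $f$, including $f$. The construction
attaches obligations to plant states, and then deletes the states whose
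obligations lack a witness.

\begin{definition}
\label{def:closed}
A set $\Gamma$ of formulas is \emph{closed at} $x\in X$ if:
\begin{enumerate}
\item $g\wedge h\in\Gamma$ implies $g,h\in\Gamma$;
\item $\square g\in\Gamma$ implies $g\in\Gamma$;
\item $b\vee g\in\Gamma$ and $x\nvDash b$ imply $g\in\Gamma$.
\end{enumerate}
The least set that contains $g$ and is closed at $x$ is denoted by $\prt(x,g)$.
\end{definition}

The least set exists because the third rule offers no choice. This is the
purpose of the restriction on disjunction. Directly from the semantics:
\begin{equation}
\label{eq:closed}
\text{if $L(z)=L(x)$, then the set of formulas true at $z$ is closed at $x$.}
\end{equation}

\begin{definition}
A \emph{node} is a pair $(x,\Gamma)$ with $\Gamma$ closed at $x$. Its label is
$L(x)$ and its \emph{obligations} are the members of $\Gamma$. A step
$(x,\Gamma)\step{e}(y,\Delta)$ is \emph{legal} if
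\[
x\step{e}y\quad\text{and}\quad
\Delta\supseteq\{g\mid[e]g\in\Gamma\}\cup\{\square g\mid\square g\in\Gamma\}.
\]
An \emph{annotated system} is a set of nodes with some legal steps between them.
\end{definition}

Closure and legality account for $\wedge$, $\vee$, $[e]$ and $\square$. Each
remaining demand asks for something to exist, and is checked by a graph search.

\begin{definition}
A node $q=(x,\Gamma)$ of an annotated system $A$ is \emph{supported} in $A$ if:
\begin{description}
\item[(S1)] every leaf in $\Gamma$ is true at $q$ in $A$;
\item[(S2)] for each $\ex{e}g\in\Gamma$, $A$ has a step $q\step{e}(y,\Delta)$
with $g\in\Delta$;
\item[(S3)] for each $x\step{e}y$ with $e\in V$, $A$ has a step
$q\step{e}(y,\Delta)$ for some $\Delta$.
\end{description}
\end{definition}

Support is \emph{monotone}: a supported node stays supported when nodes and
steps are added. For (S1) this is an instance of \eqref{eq:leaf}.

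\begin{definition}
\label{def:run}
Let $A_0$ consist of all nodes $(x,\Gamma)$ with $\Gamma\subseteq\Phi$ and all
legal steps between them. Obtain $A_{n+1}$ from $A_n$ by deleting the nodes not
supported in $A_n$, with their incident steps. The \emph{root} is
$q_0=(x_0,\prt(x_0,f))$. The run \emph{succeeds} if $q_0$ is never deleted. Its
result $S_V$ is then $\bigcap_nA_n$ with initial state $q_0$.
\end{definition}

\section{Correctness}
\label{sec:correctness}
We prove termination, validity, controllability and maximality in turn, and
then combine them to solve the synthesis problem.

\begin{theorem}
\label{thm:term}
The sequence $A_n$ is constant from some $n\le|X|\,2^{|\Phi|}$ onward, and every
node of the final system is supported in it.
\end{theorem}
\begin{proof}
There are at most $|X|\,2^{|\Phi|}$ nodes. Each round deletes at least one,
until all remaining nodes are supported.\qed
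\end{proof}

Validity is the only part of the proof that uses induction on formulas.

\begin{lemma}
\label{lem:truth}
If every node of an annotated system is supported in it, then every node
satisfies its obligations.
\end{lemma}
\begin{proof}
We use induction on the obligation, for all nodes $q=(x,\Gamma)$ at once.
Leaves hold by (S1). For $g\wedge h$, both conjuncts are obligations of $q$.
For $b\vee g$, either $q\vDash b$ or $g$ is an obligation of $q$. For $[e]g$,
legality makes $g$ an obligation of every $e$-successor. For $\ex{e}g$, (S2)
makes $g$ an obligation of some $e$-successor. For $\square g$, legality makes
$\square g$ an obligation of every reachable node, and closure then does the
same for $g$. In each case the induction hypothesis gives the claim.\qed
\end{proof}

\begin{theorem}
\label{thm:val}
If the run succeeds, then $S_V\vDash f$.
\end{theorem}
\begin{proof}
The root has $f$ as an obligation. Apply Theorem~\ref{thm:term} and
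Lemma~\ref{lem:truth}.\qed
\end{proof}

\begin{theorem}
\label{thm:con}
If the run succeeds, then $S_V\preceq_V k$.
\end{theorem}
\begin{proof}
Relate each node $(x,\Gamma)$ of $S_V$ to $x$. The three conditions on a
$V$-simulation hold by the choice of labels, by legality, and by (S3).\qed
\end{proof}

For maximality we show that a node survives if some actual system meets its
obligations. The next definition is used only in proofs.

\begin{definition}
A state $z$ of a Kripke-LTS \emph{realizes} the node $(x,\Gamma)$ if
$z\preceq_V x$ and $z\vDash\Gamma$. A node is \emph{realizable} if some state
realizes it. An annotated system $A$ \emph{has lifting} if, whenever $z$
realizes a node $(x,\Gamma)$ of $A$ and
\begin{equation}
\label{eq:pair}
z\step{e}z',\qquad x\step{e}y,\qquad z'\preceq_V y,
\end{equation}
$A$ has a step $(x,\Gamma)\step{e}(y,\Delta)$ such that $z'\vDash\Delta$, and
$\Delta$ contains every $g$ with $\ex{e}g\in\Gamma$ and $z'\vDash g$.
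\end{definition}

\begin{lemma}
\label{lem:real}
Let $A$ have lifting, and let $R$ consist of the realizable nodes of $A$ and
the steps of $A$ between them. If $z$ realizes a node $q$ of $R$, then
$z\preceq q$ in $R$. Moreover, every node of $R$ is supported in $R$.
\end{lemma}
\begin{proof}
Let $z$ realize $q=(x,\Gamma)$. Since $z\preceq_V x$, every step of $z$, and
every step of $x$ with an event in $V$, belongs to a pair of steps as in
\eqref{eq:pair}. Lifting this pair gives a step $q\step{e}(y,\Delta)$ whose
target is realized by $z'$, and which therefore lies in $R$.

Taking all steps of $z$, we see that realization is a simulation into $R$. This
proves the first claim, and (S1) follows by \eqref{eq:leaf}. Taking a step that
witnesses $z\vDash\ex{e}g$ gives (S2). Taking the steps of $x$ with events in
$V$ gives (S3).\qed
\end{proof}

\begin{theorem}
\label{thm:max}
If $k'\preceq_V k$ and $k'\vDash f$, then the run succeeds and $k'\preceq S_V$.
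\end{theorem}
\begin{proof}
The system $A_0$ has lifting. Indeed, given \eqref{eq:pair}, take
\[
\Delta=\{g\in\Phi\mid z'\vDash g\}.
\]
This set is closed at $y$, by \eqref{eq:closed} and because $\Phi$ contains the
subformulas of its members. The step to $(y,\Delta)$ is legal, because
$z\vDash[e]g$ implies $z'\vDash g$ and $z\vDash\square g$ implies
$z'\vDash\square g$. The two conditions on $\Delta$ hold by its definition.

Let $R$ be as in Lemma~\ref{lem:real}, for $A=A_0$. If $R\subseteq A_n$, then
by monotonicity all nodes of $R$ are supported in $A_n$, so
$R\subseteq A_{n+1}$. Thus no part of $R$ is ever deleted. By
\eqref{eq:closed}, $k'$ realizes the root. So the root lies in $R$, and
$k'\preceq q_0$ holds in $R$, hence in $S_V$.\qed
\end{proof}

For $V=\U$, these theorems give a greatest system, under simulation, among the
controllable restrictions of $k$ that satisfy $f$, provided there is any such
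restriction. Definition~\ref{def:problem} also asks a solution to simulate the
uncontrollable ones. A second run tells us whether that is possible.

\begin{theorem}
\label{thm:main}
A solution for $k$ and $f$ exists if and only if the runs for $V=\emptyset$ and
$V=\U$ both succeed and $S_\emptyset\preceq S_\U$. In that case $S_\U$ is a
solution, with at most $|X|\,2^{|\Phi|}$ states. The synthesis problem is thus
solvable in time polynomial in $2^{|\Phi|}$ and the sizes of $k$ and $f$.
\end{theorem}
\begin{proof}
Suppose the condition holds. Then $S_\U\vDash f$ and $S_\U\pbis k$ by
Theorems~\ref{thm:val} and~\ref{thm:con}. If $k'\preceq k$ and $k'\vDash f$,
then $k'\preceq S_\emptyset\preceq S_\U$ by Theorem~\ref{thm:max}. So $S_\U$ is
a solution.

Conversely, let $s$ be a solution. By Theorem~\ref{thm:max} both runs succeed
and $s\preceq S_\U$. By Theorems~\ref{thm:val} and~\ref{thm:con},
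$S_\emptyset\vDash f$ and $S_\emptyset\preceq k$. As $s$ is a solution,
$S_\emptyset\preceq s\preceq S_\U$.

Each round of a run takes time polynomial in the sizes of $A_0$, $k$ and $f$.
To test $S_\emptyset\preceq S_\U$, start from all pairs of equally labeled nodes
and repeatedly discard any pair whose first component has a step that cannot be
matched within the remaining pairs. This leaves the greatest simulation, in
polynomial time.\qed
\end{proof}

\section{The Original Construction}
\label{sec:original}
The proof of the synthesis theorem is now finished. Any two solutions simulate
each other, so whenever the method of \cite{hrf} returns a solution, ours
returns an equivalent one. Since Theorems~1--4 of \cite{hrf} are stated for a
particular sequence of systems, we also show that Lemmas~\ref{lem:truth}
and~\ref{lem:real} cover that sequence. Throughout this section $V=\emptyset$.

We first restate the construction. Let $\sub(g)$ be the least set that contains
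$g$ and obeys rules 1 and 2 of Definition~\ref{def:closed}. Thus
$\sub(g)\subseteq\prt(y,g)$ for every $y$. Put $g\sqcap h=g$ if $h\in\sub(g)$,
and $g\sqcap h=g\wedge h$ otherwise. In both cases,
\begin{equation}
\label{eq:meet}
h_1\sqcap h_2\in\sub(g)\quad\text{implies}\quad h_1,h_2\in\sub(g).
\end{equation}
The \emph{reducts} of a formula along a plant step $x\step{e}y$ are listed
below, where $g'$ and $h'$ range over the reducts of $g$ and $h$, and $a\ne e$.
\[
\begin{array}{l@{\quad}l@{\qquad\quad}l@{\quad}l}
\text{formula}&\text{reducts}&\text{formula}&\text{reducts}\\ \hline
b,\ \dlf,\ [a]g,\ \ex{a}g&\true&g\wedge h&g'\sqcap h'\\
\Diamond b&\Diamond b,\ \true&\square g&(\square g)\sqcap g'\\
\ex{e}g&g,\ \true&b\vee g&g',\text{ and also $\true$ if }x\vDash b\\
{[e]}g&g&&
\end{array}
\]
The system $S^0$ has a step $(x,g)\step{e}(y,g')$ for each $x\step{e}y$ and each
reduct $g'$ of $g$ along it. Its states are the pairs reachable from the initial
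state $(x_0,f)$, and $(x,g)$ has label $L(x)$. For a state $q=(x,g)$ of $S^n$,
\emph{synthesizability} $q\uparrow h$ is defined by recursion on $h$:
\begin{itemize}
\item for a leaf $h$, $q\uparrow h$ iff $q\vDash h$ in $S^n$;
\item $q\uparrow h_1\wedge h_2$ iff $q\uparrow h_1$ and $q\uparrow h_2$;
\item $q\uparrow b\vee h$ iff $x\vDash b$ or $q\uparrow h$;
\item $q\uparrow\square h$ iff $q\uparrow h$, while $q\uparrow[e]h$ always holds;
\item $q\uparrow\ex{e}h$ iff $S^n$ has a step $q\step{e}(y,g')$ with
$h\in\prt(y,g')$ and $(y,g')\uparrow h$.
\end{itemize}
Say that $(x,g)$ \emph{passes} if $(x,g)\uparrow g$. The system $S^{n+1}$ keeps
a step of $S^n$ if its event is in $\U$ or its target passes in $S^n$. Finally,
$S^n$ is \emph{complete} if all states reachable in it pass.

This differs from the printed text of \cite{hrf} in three respects. The first
rule of its Definition~9 repeats the source state in the target, which is a
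misprint. We omit the pairs unreachable in $S^0$, as its termination proof
does. Its Definition~12 tests the source of a step, whereas its prose and
proofs test the target; our argument works for either test.

Since $g$ is the longest member of $\prt(x,g)$, we may identify $(x,g)$ with
the node $(x,\prt(x,g))$.

\begin{lemma}
\label{lem:orig}
$S^0$ is a finite annotated system and has lifting.
\end{lemma}
\begin{proof}
\emph{Legality.} Let $g'$ be a reduct of $g$ along $x\step{e}y$. By the table
and \eqref{eq:meet}, the formulas with a reduct in $\sub(g')$ form a set closed
at $x$. It contains $g$, and hence all of $\prt(x,g)$. So $[e]h\in\prt(x,g)$
gives $h\in\sub(g')$, and $\square h\in\prt(x,g)$ gives $\square h\in\sub(g')$.

\emph{Lifting.} Let $z$ realize $(x,g)$ and assume \eqref{eq:pair}. Choose a
reduct $h^*$ of each $h$ by
\begin{gather*}
(h_1\wedge h_2)^*=h_1^*\sqcap h_2^*,\qquad
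(\square h)^*=(\square h)\sqcap h^*,\qquad([e]h)^*=h,\\
(b\vee h)^*=h^*\ \text{ if }x\nvDash b,\qquad
(\ex{e}h)^*=h\ \text{ if }z'\vDash h,
\end{gather*}
taking $\true$ in all other cases. By induction on $h$, $z\vDash h$ implies
$z'\vDash h^*$. Hence $z'\vDash\prt(y,g^*)$ by \eqref{eq:closed}. By
\eqref{eq:meet}, the set $\{h\mid h^*\in\sub(g^*)\}$ is closed at $x$, so it
includes $\prt(x,g)$. Thus $\ex{e}h\in\prt(x,g)$ and $z'\vDash h$ give
$h\in\sub(g^*)$, and the step to $(y,g^*)$ is as required.

\emph{Finiteness.} We define a finite set $D(g)$ that contains $g$ and all
reducts of its members. For a leaf, take $\{g,\true\}$. If $g$ is $b\vee h$,
$[e]h$ or $\ex{e}h$, take $\{g,\true\}\cup D(h)$. For $h_1\wedge h_2$, take
$D(h_1)$ together with all $h_1'\wedge h_2'$ where $h_i'\in D(h_i)$. For
$\square h$, take all lists
$(\cdots((\square h)\wedge h_1)\wedge\cdots)\wedge h_m$ with $m\ge0$ and
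distinct $h_i\in D(h)$. Only the last case needs comment. By induction on $m$, a
reduct of a list is $\ell\sqcap h'$ for a list $\ell$ and some $h'\in D(h)$.
This is again a list, since $\sqcap$ never appends an entry already in
$\ell$.\qed
\end{proof}

\begin{theorem}[Theorems 1--4 of \cite{hrf}]
For the systems $S^n$ defined above:
\begin{enumerate}
\item the sequence $S^n$ is eventually constant;
\item if $S^n$ is complete, then $S^n\vDash f$;
\item $S^n\pbis k$ for every $n$, whether or not $S^n$ is complete;
\item if $k'\preceq k$ and $k'\vDash f$, then $k'\preceq S^n$ for every $n$.
\end{enumerate}
\end{theorem}
\begin{proof}
1. By Lemma~\ref{lem:orig} there are finitely many steps, and none is ever added.

2. For a state $q=(x,g)$ reachable in $S^n$, the set $\{h\mid q\uparrow h\}$
contains $g$ and is closed at $x$. It therefore contains all obligations of $q$,
which gives (S1) and (S2); (S3) is vacuous. Apply Lemma~\ref{lem:truth} to the
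reachable part of $S^n$.

3. Relate $(x,g)$ to $x$. Labels agree and steps project to plant steps. Every
formula has a reduct along every plant step, and steps with events in $\U$ are
never removed.

4. Let $R$ be as in Lemma~\ref{lem:real}, for $A=S^0$, and suppose
$R\subseteq S^n$. Then $q\uparrow h$ in $S^n$ for every node $q$ of $R$ and
every obligation $h$ of $q$, by induction on $h$. For leaves use (S1) and
monotonicity; for $\wedge$, $\vee$ and $\square$ use closure; for $\ex{e}$ use
the witness in $R$ supplied by (S2); for $[e]$ there is nothing to show. So both
ends of every step of $R$ pass, and $R\subseteq S^{n+1}$. Hence $R\subseteq S^n$
for all $n$. By \eqref{eq:closed}, $k'$ realizes $(x_0,f)$, and
Lemma~\ref{lem:real} gives $k'\preceq S^n$.\qed
\end{proof}

\section{Conclusions}
For finite plants and the logic of \cite{hrf}, maximally permissive synthesis
comes down to two facts. A system of supported nodes satisfies its obligations,
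and the realizable nodes support one another. With sets of subformulas as
annotations, these facts give the synthesis theorem, a single-exponential bound
on the result, and an exact test for the existence of a solution. Our
construction builds all closed sets in advance, and we do not claim that it is
faster in practice than rewriting formulas on demand. Unlike the development in
\cite{hrf}, the proofs here have not been checked in a proof assistant.

\begin{thebibliography}{99}
\bibitem{fl}
M.J. Fischer and R.E. Ladner. Propositional dynamic logic of regular programs.
\emph{J. Comput. Syst. Sci.} 18(2):194--211, 1979.
\bibitem{gl}
O. Grumberg and D.E. Long. Model checking and modular verification.
\emph{ACM Trans. Program. Lang. Syst.} 16(3):843--871, 1994.
\bibitem{thesis}
A.C. van Hulst. \emph{Control Synthesis using Modal Logic and Partial
Bisimilarity}. PhD thesis, Eindhoven University of Technology, 2016.
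\bibitem{hrf}
A.C. van Hulst, M.A. Reniers and W.J. Fokkink. Maximally permissive controlled
system synthesis for modal logic. arXiv:1408.3317, 2014.
\bibitem{journal}
A.C. van Hulst, M.A. Reniers and W.J. Fokkink. Maximally permissive controlled
system synthesis for non-determinism and modal logic.
\emph{Discrete Event Dynamic Systems} 27, 2017.
\bibitem{jk}
S. Jiang and R. Kumar. Supervisory control of discrete event systems with
CTL$^*$ temporal logic specifications. \emph{SIAM J. Control Optim.} 44(6), 2006.
\bibitem{kss}
M. Kaminski, T. Schneider and G. Smolka. Correctness and worst-case optimality
of Pratt-style decision procedures for modal and hybrid logics. In
\emph{TABLEAUX 2011}, LNCS 6793, pages 196--210. Springer, 2011.
\bibitem{kr}
J.J.A. Keiren and M.A. Reniers. A formal comparison of controllability
definitions for deterministic and nondeterministic automata.
arXiv:2508.05177, 2025.
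\bibitem{pr}
S. Pinchinat and S. Riedweg. You can always compute maximally permissive
controllers under partial observation when they exist. In
\emph{American Control Conference}, 2005.
\bibitem{pratt}
V.R. Pratt. Models of program logics. In \emph{FOCS 1979}, pages 115--122.
IEEE, 1979.
\bibitem{wang}
Y. Wang, Z. Zhu, R. van Glabbeek, J. Zhang and Y. Li. The similarity control
problem with required events. arXiv:2602.09360, 2026.
\bibitem{wr}
W.M. Wonham and P.J. Ramadge. On the supremal controllable sublanguage of a
given language. \emph{SIAM J. Control Optim.} 25(3):637--659, 1987.
\end{thebibliography}
\end{document}
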